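# What Gaussian mixtures gain in variational Bayesian inference: a leading-order formula and the number of components needed at every order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a mixture of $k$ Gaussians improves on a single Gaussian in variational inference for nearly Gaussian targets. First, for fixed $k$ and log-concave targets whose log densities have small third and fourth derivatives, we find the leading term of the reduction in Kullback-Leibler distance, uniformly in the dimension $d$. It is determined by the best approximation of the averaged third-derivative tensor by a cubic form of slice rank at most $k-1$. The result applies to log-concave posteriors with bounded normalized derivatives whenever $d=o(n)$, where $n$ is the sample size. It also gives the skewness and covariance of the optimal mixture, and for $k\le d$ it has a counterpart for mixtures with proportional covariance matrices. Second, we consider smooth posteriors with $d$ fixed and $n\to\infty$. For each integer $r\ge1$, the number of components that guarantees a distance $o(n^{-r})$ is of exact order $d^r$, with constants depending only on $r$. With proportional covariance matrices, at least order $d^{r+1}$ components are needed.

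**AMS 2000 subject classifications:** Primary 62F15; secondary 62E17.

**Keywords and phrases:** Variational inference, normal mixtures, posterior skewness, slice rank, higher-order asymptotics.

## 1. Introduction

Variational Bayes (VB) replaces a posterior $p$ by the member $q$ of a tractable family that minimizes the Kullback-Leibler (KL) distance $\mathrm{KL}(q\|p)=\int q\log(q/p)$. When a single Gaussian is too crude, a common remedy is a mixture of Gaussians. A user then wants to know how much the extra components will gain, which features of the posterior they will correct, and how many are needed.

Jaakkola and Jordan (1998) showed that $k$ components gain at most $\log k$. Zobay (2014) gave sufficient conditions for the gain to be positive, one of them in terms of a stability matrix evaluated at the best single Gaussian. He also made the calculation practical by requiring the covariance matrices to be proportional, or "locked". In his experiments with mildly non-Gaussian targets, the mixture variances lay between the single-Gaussian values and the true ones, and only a fraction of the skewness was recovered. The benefits declined with the dimension. He left open how far this decline is caused by locking, and noted that the size of the gain is hard to predict.

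Later theory has addressed other questions. Katsevich and Rigollet (2024) analyzed the single Gaussian for $d^2\ll n$, and we borrow their Hermite expansion about the Gaussian optimum. Lu, Stuart and Weber (2017) treated mixtures whose components sit at the different modes of a concentrating target. Huix, Korba, Durmus and Moulines (2024) and Petit-Talamon, Lambert and Korba (2025) bounded the error as $k$ grows, for targets that are themselves continuous Gaussian mixtures. Ma, Wu and Yang (2024) studied the best finite approximation of such mixtures. Higher-order accuracy in $n$ has been obtained with other families, namely skew-symmetric densities (Durante, Pozza and Szabo 2024, Ma and Yu 2026) and polynomial images of a Gaussian (Katsevich and Katsevich 2026). To our knowledge, neither the gain of a given number of Gaussians nor the dependence on $d$ of the number needed for a given order has been determined.

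We obtain both for nearly Gaussian targets. For smooth log-concave targets and fixed $k$, the optimal mixture selects $k-1$ directions. To leading order it reproduces every third cumulant involving one of these directions, and no other. This gives a formula for the gain that holds uniformly in the dimension and does not require the single-Gaussian error to be small. For smooth posteriors in fixed dimension, we then show that each further power of $1/n$ in accuracy costs one further power of $d$ in the number of components.

Section 2 introduces the class of targets. Section 3 states the formula for the gain and uses it to separate the effects of dimension and locking. Section 4 treats higher orders, and Sec. 5 summarizes. The proofs are in the appendices.

## 2. Mixture approximations of nearly Gaussian targets

### 2.1. General considerations

Let $D_k$ be the minimum of $\mathrm{KL}(q\|p)$ over mixtures $q=\sum_i w_i\mathcal N(\mu_i,\Sigma_i)$ of at most $k$ nondegenerate Gaussians on $\mathbb R^d$. Let $D_k^L$ be the minimum over locked mixtures, for which $\Sigma_i=\lambda_i^2\Sigma_0$. Both quantities use the exact entropy, and both are affine invariant.

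For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise inner product and norm. Square brackets denote contraction, and $\operatorname{sym}$ is the average over permutations of the indices.

Write $p\propto e^{-U}$. In Secs. 2 and 3 we choose coordinates in which the best single Gaussian is $\gamma=\mathcal N(0,I)$. With $f=U-|x|^2/2$, its optimality conditions (Opper and Archambeau 2009) are $E_\gamma\nabla f=0$ and $E_\gamma\nabla^2f=0$. For every mixture $q$,

$$D_1-\mathrm{KL}(q\|p)=-\mathrm{KL}(q\|\gamma)-(E_qf-E_\gamma f).\tag{1}$$

The first averaged derivative of $f$ that need not vanish is

$$T=E_\gamma\nabla^3U .$$

In (1), this tensor couples to the third cumulant of $q$. With $\nu_i=\mu_i-E_qx$, that cumulant is

$$\kappa(q)=\sum_iw_i\big(\nu_i^{\otimes3}+3\operatorname{sym}(\nu_i\otimes\Sigma_i)\big).\tag{2}$$

The $\nu_i$ span a space $W$ of dimension at most $k-1$, and $\kappa(q)$ vanishes on $W^\perp$. Related restrictions on the third moments of Gaussian mixtures were studied by Améndola, Ranestad and Sturmfels (2018).

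Let $\mathcal L_W$ be the space of symmetric 3-tensors that vanish on $W^\perp$. Let $T_W$ be the orthogonal projection of $T$ onto $\mathcal L_W$. In a basis adapted to $W$, it keeps the entries of $T$ with at least one index in $W$. We define

$$\mathcal C_k=\bigcup_{\dim W\le k-1}\mathcal L_W .$$

These are the cubic forms that can be written as a sum of $k-1$ products of a linear and a quadratic form. They are said to have slice rank (or q-rank; Derksen, Eggermont and Snowden 2017) at most $k-1$. For locked mixtures, (2) suggests the smaller cone

$$\mathcal C_k^L=\Big\{\sum_{i=1}^kw_iv_i^{\otimes3}+3\operatorname{sym}(\ell\otimes I):\ w_i>0,\ \sum_iw_i=1,\ \sum_iw_iv_i=0,\ \ell\in\operatorname{span}\{v_i\}\Big\}.$$

The part of $T$ captured by a cone $\mathcal C$ is measured by

$$\Gamma(T,\mathcal C)=\sup_{S\in\mathcal C}\big(2\langle T,S\rangle-\|S\|^2\big)=\|T\|^2-\operatorname{dist}(T,\mathcal C)^2 .$$

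In particular, $\Gamma(T,\mathcal C_k)=\max_{\dim W\le k-1}\|T_W\|^2$.

Finally, let $G(S)$ be the positive semidefinite matrix with entries $\sum_{i,j}S_{aij}S_{bij}$, and let $P_W$ be the orthogonal projector onto $W$. Counting entries gives

$$\operatorname{tr}\big(P_WG(T)\big)\le\|T_W\|^2\le3\operatorname{tr}\big(P_WG(T)\big).\tag{3}$$

### 2.2. The class of targets

We say that $p$ satisfies condition $(N_\delta)$ if $U$ is convex and $C^4$ and, in the above coordinates,

$$\|\nabla^3U(x)[u]\|\le\delta|u|,\qquad|\nabla^4U(x)[A,B]|\le\delta^2\|A\|\|B\|\tag{4}$$

for all $x$, all vectors $u$ and all symmetric matrices $A,B$. We give two classes of examples.

(i) *Posteriors with $d=o(n)$.* Let $U_0(x)=nV(x/\sqrt n)$, where $V$ is convex and $C^4$, $\nabla V(0)=0$ and $\nabla^2V(0)=I$. Suppose that the operator norms of $\nabla^3V$ and $\nabla^4V$ are everywhere at most $a$, where $a\ge1$. If $16a^2d\le n$, then $p\propto e^{-U_0}$ satisfies $(N_\delta)$ with $\delta=8a\sqrt{d/n}$.

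To see this, note that $\nabla^2U_0\succeq I/2$ on the ball of radius $\sqrt n/(2a)$. The nonnegative function $x\cdot\nabla U_0$ is therefore at least $n/(8a^2)$ outside that ball. By the optimality conditions, its mean under the best Gaussian $\mathcal N(\mu,\Sigma)$ is $d$. Hence the ball has mass at least $1/2$, and $\Sigma^{-1}=E\nabla^2U_0\succeq I/4$. After standardization the two operator norms are at most $8a/\sqrt n$ and $16a/n$. Since the nuclear norm of $A$ is at most $\sqrt d\|A\|$, (4) follows.

(ii) *State-space models of any length.* Let $U_0(x)=\sum_j\psi_j(a_j\cdot x)$, with $\nabla^2U_0\succeq cI$, $\sum_ja_ja_j^T\preceq bI$, $|\psi_j'''|\le\epsilon$ and $|\psi_j''''|\le\epsilon^2$. For an autoregressive state-space model the linear forms are $x_i$ and $x_i-\phi x_{i-1}$, so $b$ does not depend on the length.

Put $\beta=\max(1,b/c)$. Since $\Sigma\preceq I/c$, the standardized vectors $\tilde a_j=\Sigma^{1/2}a_j$ satisfy $\sum_j(\tilde a_j\cdot u)^2\le\beta|u|^2$ and $\sum_j(\tilde a_j^TA\tilde a_j)^2\le\beta^2\|A\|^2$. The Cauchy-Schwarz inequality gives $(N_\delta)$ with $\delta=\beta^{3/2}\epsilon$, for every $d$.

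## 3. The improvement provided by $k$ components

### 3.1. General results

A third cumulant $-S$ lowers the energy in (1) by about $\langle T,S\rangle/6$ and costs at least about $\|S\|^2/12$ in relative entropy. A mixture can produce it at no further cost to leading order. It does so by separating its means by $\delta^{1/3}$ and its covariances by $\delta^{2/3}$. This cancellation between location and scale is familiar from estimation in overfitted mixtures (Ho and Nguyen 2016). The next theorem shows that no mixture does better, however large the dimension. Proofs for this section are in Appendix B.

**Theorem 1.** *Fix $k\ge2$ and let $p$ satisfy $(N_\delta)$. The following hold as $\delta\to0$, uniformly in $d$ and $p$.*

*(a) The gain of a $k$-component mixture is*

$$D_1-D_k=\tfrac1{12}\Gamma(T,\mathcal C_k)+o(\delta^2).$$

*If $d\ge k$, the gain of a locked mixture is*

$$D_1-D_k^L=\tfrac1{12}\Gamma(T,\mathcal C_k^L)+o(\delta^2).$$

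*(b) Let $q$ be any mixture attaining $D_k$, and let $W$ be the span of the differences of its component means. Then $\|T_W\|^2=\Gamma(T,\mathcal C_k)+o(\delta^2)$, and*

$$\|\kappa(q)+T_W\|=o(\delta),\qquad\big\|\operatorname{Cov}(q)-I-\tfrac12G(T_W)\big\|=o(\delta^2).$$

For unrestricted mixtures, the main term has order $\delta^2$ whenever the largest eigenvalue of $G(T)$ does. For symmetric targets $T=0$, and the theorem says only that the gain is $o(\delta^2)$.

Zobay's stability matrix $\mathcal A$ is the Hessian at $\gamma$ of $\theta\mapsto\int q_\theta\log(\gamma/p)$, where $\theta$ parametrizes the Gaussians $q_\theta$. He proved that a negative eigenvalue implies a positive gain. Let $\mathcal B$ be the Fisher information matrix at $\gamma$. Theorem 1 makes his criterion quantitative, using only the single-Gaussian fit.

**Corollary 1.** *In the setting of Theorem 1, let $\Lambda$ be the sum of the $k-1$ largest eigenvalues of $G(T)$, or of all of them if $d<k-1$. Then*

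$$\Lambda/12-o(\delta^2)\le D_1-D_k\le\Lambda/4+o(\delta^2).$$

*Up to $O(\delta^3)$, $\Lambda/2$ is the sum of the squares of the $k-1$ most negative eigenvalues of $\mathcal B^{-1}\mathcal A$, or of all its negative eigenvalues if there are fewer.*

In fixed dimension we can also compare the fit with the target.

**Corollary 2.** *In Theorem 1(b), suppose also that $d$ is fixed, and put $R=T-T_W$. Then $\kappa(p)=-T+o(\delta)$, and*

$$D_k=\tfrac1{12}\|R\|^2+o(\delta^2),\qquad\operatorname{Cov}(p)-\operatorname{Cov}(q)=\tfrac12G(R)+o(\delta^2).$$

*In particular, $\operatorname{Cov}(\gamma)\preceq\operatorname{Cov}(q)\preceq\operatorname{Cov}(p)$ up to $o(\delta^2)$, and the trace of the remaining covariance deficit is $6D_k+o(\delta^2)$.*

Thus $d+1$ components always remove the leading error. For almost every $T$, nearly that many are needed. Indeed, the tensors that vanish on some $m$-dimensional subspace have codimension at least $\binom{m+2}3-m(d-m)$, which is positive for $m\ge\sqrt{6d}$. Hence a generic $T$ lies in $\mathcal C_k$ only if $k>d+1-\sqrt{6d}$.

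### 3.2. Examples: Effects of dimension and locking

(i) *Independent coordinates.* Let $p$ be the product of $d\ge2$ copies of a density satisfying $(N_\delta)$. Then $p$ satisfies $(N_\delta)$ and $T=t\sum_ie_i^{\otimes3}$. Suppose that $|t|$ has order $\delta$. We have $D_1\sim dt^2/12$ and $G(T)=t^2I$. By (3), $k$ components remove at most a fraction $3(k-1)/d$ of the leading error. The decline with dimension therefore occurs without locking.

Optimizing over $S=3\operatorname{sym}(\ell\otimes I)$ gives $\Gamma(T,\mathcal C_2^L)\ge3t^2d/(d+2)$. Two components, locked or not, thus remove a fraction between $3/(d+2)$ and $3/d$. For unrestricted mixtures and fixed $d$, the same fraction of the average marginal skewness is recovered. Zobay reported skewness ratios of about $0.3$ and $0.1$ in dimensions $5$ and $15$. These also scale as $1/d$, although his targets are not smooth enough for our assumptions.

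(ii) *Locking can cost nothing.* Suppose that $d\ge2$ and that $p$ is invariant under all orthogonal maps fixing a unit vector $e$. Then $T=ae^{\otimes3}+b\operatorname{sym}(e\otimes I)\in\mathcal C_2^L$. Two locked components gain as much as any fixed number of unrestricted ones, up to $o(\delta^2)$.

(iii) *Locking can cost almost everything.* Let $d$ be odd and

$$T[x,x,x]=\delta d^{-1/2}x_1\sum_{j\ge2}(-1)^jx_j^2 .$$

Then $T\in\mathcal C_2$ and $\|T\|^2=\delta^2(d-1)/(3d)$. Every element of $\mathcal C_k^L$ lies in a space $\operatorname{Sym}^3W+\operatorname{sym}(W\otimes I)$ with $\dim W=k-1$. The projection of $T$ onto this space has squared norm

$$\|T|_W\|^2+3\,|P_WT[P_{W^\perp}]|^2/(d-k+1).$$

Since $T[I]=0$ and $T$ has operator norm $O(\delta/\sqrt d)$, this is $O_k(\delta^2/d)$. Two unrestricted components capture all of $T$, whereas a fixed number of locked ones capture a fraction $O(1/d)$.

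## 4. The number of components needed for higher-order accuracy

### 4.1. General results

We now fix $d$ and consider $p_n(x)\propto\exp\{-nV_n(x/\sqrt n)\}$, standardized at the mode. We call the sequence *regular* if the following conditions hold.

(R1) On a fixed ball about $0$, the $V_n$ are smooth, with derivatives of each order bounded uniformly in $n$. Moreover $V_n(0)=0$, $\nabla V_n(0)=0$ and $\nabla^2V_n(0)=I$.

(R2) There are $c,C>0$ such that $c\min(|y|,|y|^2)\le V_n(y)\le C(1+|y|)^C$ for all $y$ and $n$.

Convexity is not required. An error $o(n^{-r})$ calls for matching the expansion of $p_n$ through order $n^{-r/2}$, which contains Hermite polynomials of degree up to $3r$. The weights must also be positive, and any spread in the covariance matrices then creates unwanted even-order terms. Despite these two obstacles, the number of components needed has the order given by dividing the $d^{r+2}$ Taylor coefficients of $V_n$ by the $d^2$ parameters of a Gaussian. Proofs for this section are in Appendix C.

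**Theorem 2.** *Let $r\ge1$ be an integer.*

*(a) For each $\eta\in(0,1)$ there is a constant $C_{r,\eta}$, independent of $d$, such that every regular sequence satisfies*

$$D_k(p_n)=O(n^{-r-1+\eta})\qquad\text{if }k\ge C_{r,\eta}d^r .$$

*The constant in the $O$-term may depend on $d$ and on the sequence.*

*(b) Consider regular sequences with $V_n=V$, and fix any values of the derivatives of $V$ at $0$ of orders $3,\dots,r+1$. For Lebesgue-almost every value of $\nabla^{r+2}V(0)$,*

$$\liminf_{n\to\infty}n^rD_k(p_n)>0\qquad\text{if }k\le\frac{2d^r}{(r+2)!},$$

$$\liminf_{n\to\infty}n^rD_k^L(p_n)>0\qquad\text{if }k(d+2)+\binom{d+1}2\le\binom{d+r+1}{r+2}.$$

Taking $\eta=1/2$ gives the following consequence.

**Corollary 3.** *The least $k$ for which $D_k(p_n)=o(n^{-r})$ for every regular sequence in dimension $d$ lies between $c_rd^r$ and $C_rd^r$, where $c_r,C_r>0$ depend only on $r$. Locked mixtures require at least $c_rd^{r+1}$ components.*

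The worst-case rate is therefore a step function of $\log k/\log d$. If $k\approx d^s$ with $r<s<r+1$, the best exponent of $1/n$ that can be guaranteed tends to $r+1$ as $d\to\infty$.

### 4.2. Example: Heavy and light tails

For isotropic targets, Zobay found that centered isotropic mixtures help when the tails are heavy but not when they are light. In the regular setting a strong asymmetry remains even when means and covariances are unrestricted.

**Proposition.** *Let $V_n=V$ be regular, with $V(y)=|y|^2/2+b|y|^4+O(|y|^6)$ near $0$. If $b<0$, then $D_2^L=O(n^{-4})$. If $b>0$, then $\liminf n^2D_k>0$ for every $k\le d$.*

## 5. Summary and conclusions

For the nearly Gaussian targets considered here, our findings are as follows. (i) The leading gain of $k$ components is the value of a slice-rank approximation problem, uniformly in the dimension. Zobay's stability matrix predicts it within a factor of three. (ii) The same problem determines the fitted skewness and covariance. (iii) The relative benefit declines with dimension even without locking, and the additional cost of locking depends on the structure of $T$. (iv) Accuracy $o(n^{-r})$ takes order $d^r$ components.

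Several questions remain. Theorem 1 keeps $k$ fixed and gives no rate for its remainder. Theorem 2 lets $n\to\infty$ for each fixed $d$, and it gives only a lower bound for locked mixtures. Strongly non-Gaussian or non-smooth targets are not covered. All results concern global optima and do not address how to compute them.

## Appendix A: Auxiliary results

For $\theta=(\mu,A)$, let $E_\theta$ denote expectation under $q_\theta=\mathcal N(\mu,I+A)$, and put $\rho=|\mu|+\|A\|$. Define the Hermite tensors by $e^{t\cdot x-|t|^2/2}=\sum_j\langle H_j(x),t^{\otimes j}\rangle/j!$. The *symbol* of a possibly signed density $g$ is

$$\hat g(t)=\int e^{t\cdot x-|t|^2/2}g(x)\,dx=\sum_j\frac{\langle M_j,t^{\otimes j}\rangle}{j!},\qquad M_j=\int H_j\,g .$$

Errors in symbols are always measured in the norm

$$\|\hat g\|_*^2=\|g/\gamma\|_{L^2(\gamma)}^2=\sum_j\|M_j\|^2/j! .$$

The symbol of $q_\theta$ is $\exp(\mu\cdot t+A[t,t]/2)$. Hence $E_\theta H_j$ is a sum of at most $j!$ tensor products of copies of $\mu$ and $A$, with permuted indices. We also use the entropy inequality

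$$E_qh\le\mathrm{KL}(q\|p)+\log E_pe^h.\tag{A.1}$$

**Lemma 1.** *(a) For linear forms $\ell_i$ and quadratic forms $Q_j$,*

$$\|\ell_1\cdots\ell_aQ_1\cdots Q_b\|_*\le3^{a/2+b}\sqrt{a!}\,b!\prod_i|\ell_i|\prod_j\|Q_j\|.$$

*(b) If $h$ is a polynomial of degree at most $4$ with $E_\gamma h^2=1$, then $E_\theta h^4\le C(1+\rho)^{16}$ for an absolute constant $C$.*

*Proof.* Symmetrization does not increase the norm of a tensor. So (a) holds with the factor $\sqrt{(a+2b)!}$, and $(a+2b)!\le3^{a+2b}a!\,(b!)^2$.

For (b), hypercontractivity gives $\|h\|_{L^8(\gamma)}\le7^2$ (Janson 1997, Chapter 5). Thus $h^4$ has bounded $L^2(\gamma)$ norm and degree at most $16$. Expand it in Hermite tensors and use $\|E_\theta H_j\|\le j!(1+\rho)^j$. □

By (a), the series for $\exp(\sum\ell_i+\sum Q_j)$ is majorized by $\sum_{a,b}(\sqrt3x)^a(3y)^b/\sqrt{a!}$, where $x=\sum|\ell_i|$ and $y=\sum\|Q_j\|$. For small forms it can therefore be truncated like a scalar power series, with constants independent of $d$.

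**Lemma 2.** *If $K=\mathrm{KL}(q\|p)\le1$, $E_ph^2\le1$ and $E_ph^4+E_qh^4\le B$, then*

$$|E_qh-E_ph|\le\sqrt{2K}+(B+3)K^{3/4}.$$

*Proof.* Assume $K>0$. Replacing $h$ by $\tilde h=h\,1\{|h|\le K^{-1/4}\}$ changes the left side by at most $BK^{3/4}$. Apply (A.1) to $\pm\sqrt{2K}\,\tilde h$ and use $e^y\le1+y+y^2e^{|y|}/2$. This gives

$$\sqrt{2K}\,|E_q\tilde h-E_p\tilde h|\le K+K\exp(\sqrt2K^{1/4}).$$

The claim follows because $e^{\sqrt2s}\le1+4s$ on $[0,1]$. □

**Lemma 3.** *Let $p$ be bounded, with $E_pe^{c|x|}<\infty$ for some $c>0$ and with $D_1<\infty$. Then $D_k$ and $D_k^L$ are attained. In either family, each component $q_i$ of positive weight in a minimizer satisfies*

$$\mathrm{KL}(q_i\|p)\le D_1+\log(1/w_i).\tag{A.2}$$

*Proof.* Since $q\ge w_iq_i$, we have $\sum_iw_i\mathrm{KL}(q_i\|p)\le\mathrm{KL}(q\|p)+\log k$. Take a minimizing sequence with convergent weights. A component with positive limiting weight has bounded KL distance to $p$. Its first absolute moment is then bounded, by (A.1), and its entropy is bounded below, since $p$ is bounded. So these components converge along a subsequence to nondegenerate Gaussians. Locking is preserved in the limit, and lower semicontinuity of the KL distance gives a minimizer.

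Discard components of weight zero. Stationarity in the weights shows that $E_{q_i}\log(q/p)$ does not depend on $i$. It therefore equals $\mathrm{KL}(q\|p)\le D_1$. Using $q\ge w_iq_i$ again gives (A.2). □

## Appendix B: Proofs for Section 3

*Proof of Theorem 1.* It suffices to consider an arbitrary sequence of targets, in arbitrary dimensions, with $\delta\to0$. Constants depend only on $k$ unless stated otherwise. By (4), $\|T[u]\|\le\delta|u|$. By (3), $\|T_W\|=O(\delta)$ whenever $\dim W\le k-1$.

**Step 1: One component.** Couple $Z\sim\gamma$ with $\mu+(I+A)^{1/2}Z$. Their mean distance is at most $\rho$, so (4) gives

$$|(E_\theta\nabla^3f-T)[u,B]|\le\delta^2\rho\,|u|\,\|B\|.$$

For $0\le s\le1$ we have $\frac d{ds}E_{s\theta}g=E_{s\theta}(\nabla g[\mu]+\frac12\nabla^2g[A])$. Apply this in turn to $g=\nabla^2f$, $\nabla f$ and $f$, using the optimality conditions at $s=0$. We obtain

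$$\begin{aligned}
E_\theta\nabla^2f&=T[\mu]+O\big(\delta^2\rho(1+\rho)\big),\\
E_\theta\nabla f&=\tfrac12T[\mu\mu^T+A]+O\big(\delta^2\rho^2(1+\rho)\big),\\
F(\theta):=E_\theta f-E_\gamma f&=\tfrac16T[\mu,\mu,\mu]+\tfrac12T[\mu,A]+O\big(\delta^2\rho^2(1+\rho)^2\big).
\end{aligned}\tag{B.1}$$

The main term of $F$ equals $\langle T,E_\theta H_3\rangle/6$. In particular, $|F(\theta)|\le C\delta(1+\rho)^4$.

**Step 2: The components of a minimizer approach $\gamma$.** The function

$$\Delta(\theta)=\mathrm{KL}(q_\theta\|p)-D_1=\mathrm{KL}(q_\theta\|\gamma)+F(\theta)$$

equals $EU(\mu+\Sigma^{1/2}Z)-\log\det\Sigma^{1/2}$ up to a constant, where $\Sigma=I+A$. It is therefore convex in $(\mu,\Sigma^{1/2})$, as in Challis and Barber (2013).

Put $z=|\mu|+\|\Sigma^{1/2}-I\|$. Then $\rho\le2z+z^2$ and $\mathrm{KL}(q_\theta\|\gamma)\ge z^2/4$. For small $\delta$ we get $\Delta\ge1/20$ at $z=1/2$. By convexity, $\Delta\ge z/10$ for all $z\ge1/2$.

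Let $q$ be a minimizer in either family. By (A.2),

$$\rho_i\le C\big(1+\log(1/w_i)\big)^2.\tag{B.2}$$

Thus $\sum_iw_i(1+\rho_i)^{16}=O(1)$. Put $K=\mathrm{KL}(q\|\gamma)$ and $M_j=E_qH_j$. The left side of (1) is nonnegative, so $K=O(\delta)$. Apply Lemmas 1(b) and 2 to $h=\langle M_j,H_j\rangle/(\sqrt{j!}\,\|M_j\|)$. This yields

$$\|M_j\|^2\le(2+o(1))\,j!\,K,\qquad1\le j\le4.\tag{B.3}$$

We claim that

$$\sum_iw_i(\rho_i+\rho_i^4)\to0.\tag{B.4}$$

Passing to subsequences, we may assume that the weights converge. By (B.2), components with vanishing weight contribute $o(1)$ to (B.4) and to $M_4$. The other components, which we call surviving, have bounded $\rho_i$.

Take any sequence of unit vectors $u$. Since $K\to0$, the law of $u\cdot x$ under $q$ tends to $\mathcal N(0,1)$. Along a further subsequence, the projections of the surviving components converge to normal laws. These are nondegenerate, because the limit has no atoms. Finite univariate normal mixtures are identifiable (Teicher 1963), so each of these laws is $\mathcal N(0,1)$. Choosing $u$ along $\mu_i$, or along an extreme eigenvector of $A_i$, shows that $|\mu_i|\to0$ and $\|A_i\|_{\rm op}\to0$ for each surviving component.

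For such a component with $A_i\ne0$, put $B=A_i/\|A_i\|$. The terms of $M_4$ that contain a mean tend to zero. Hence, summing over surviving components,

$$\langle M_4,B\otimes B\rangle=\sum_jw_j\big(\langle A_j,B\rangle^2+2\operatorname{tr}(A_jBA_jB)\big)+o(1).$$

Each trace is at most $\|A_j\|_{\rm op}^2$ in absolute value, and the left side tends to zero by (B.3). Therefore $w_i\|A_i\|^2\to0$, which proves (B.4).

**Step 3: Upper bound on the gain.** The third cumulant of $q$ is

$$\kappa=M_3-3\operatorname{sym}(M_1\otimes M_2)+2M_1^{\otimes3}.$$

By (B.3), $\|\kappa-M_3\|=O(K)$. By (4), $\langle T,\kappa-M_3\rangle=O(\delta K)$. Since $\kappa\in\mathcal L_W$, relations (1), (B.1) and (B.4) give

$$0\le D_1-\mathrm{KL}(q\|p)=-K-\tfrac16\langle T_W,\kappa\rangle+O(\delta K)+o(\delta^2).$$

Here $\|T_W\|=O(\delta)$ and $\|\kappa\|=O(\sqrt K)$, so $K=O(\delta^2)$. Then (B.3) gives $K\ge\|\kappa\|^2/12-o(\delta^2)$, and

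$$D_1-\mathrm{KL}(q\|p)\le\tfrac1{12}\big(\|T_W\|^2-\|\kappa+T_W\|^2\big)+o(\delta^2).\tag{B.5}$$

This is the required upper bound for unrestricted mixtures.

For locked mixtures, normalize so that $\sum_iw_i\lambda_i^2=1$. Then $\|\Sigma_0-I\|=o(1)$ by (B.4), and

$$\kappa=\sum_iw_i\nu_i^{\otimes3}+3\operatorname{sym}(\ell\otimes\Sigma_0),\qquad\ell=\sum_iw_i\lambda_i^2\nu_i\in W.$$

Since $d\ge k$, there is a unit vector $u\perp W$. For $y\in W$ we have $\kappa[y,u,u]=(\ell\cdot y)\Sigma_0[u,u]$, so $|\ell|=O(\delta)$. Replacing $\Sigma_0$ by $I$ therefore gives $S\in\mathcal C_k^L\cap\mathcal L_W$ with $\|\kappa+S\|=o(\delta)$. By (B.5), the gain is at most $(2\langle T,S\rangle-\|S\|^2)/12+o(\delta^2)$.

**Step 4: Construction.** Let $w_i$ be weights, and let $v_i$ be bounded vectors with $\sum_iw_iv_i=0$. Let $B_i$ be symmetric matrices with $\sum_iw_iB_i=0$ and $\|B_i\|=O(\delta)$. Define $S$ by

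$$-S=\delta\sum_iw_iv_i^{\otimes3}+3\sum_iw_i\operatorname{sym}(v_i\otimes B_i).\tag{B.6}$$

Put $s=\delta^{1/3}$ and $\Omega=\sum_iw_iv_iv_i^T$. Let $q'$ be a mixture with weights $w_i$ and

$$\mu_i=sv_i,\qquad\Sigma_i=I-s^2\Omega+B_i/s+O(s^4).\tag{B.7}$$

Expand its symbol by Lemma 1(a). The terms of orders $s$ and $s^2$ cancel on averaging, which leaves $1-S[t,t,t]/6+O(s^4)$. Thus $q'/\gamma=1+h+e$, where $h=-\langle S,H_3\rangle/6$ and $\|e\|_{L^2(\gamma)}=O(\delta^{4/3})$.

For $u\ge-1$ we have $(1+u)\log(1+u)-u\le\frac12u^2+\frac12\min(u^2,|u|^3)$. For $u=h+e$, the minimum is at most $8|h|^3+4e^2$. By hypercontractivity, $E_\gamma|h|^3=O(\delta^3)$. Hence $\mathrm{KL}(q'\|\gamma)\le\|S\|^2/12+o(\delta^2)$. By (B.1), $E_{q'}f-E_\gamma f=-\langle T,S\rangle/6+o(\delta^2)$. Substitution in (1) gives

$$D_1-\mathrm{KL}(q'\|p)\ge\tfrac1{12}\big(2\langle T,S\rangle-\|S\|^2\big)-o(\delta^2).\tag{B.8}$$

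*Unrestricted mixtures.* Let $W'$ maximize $\|T_{W'}\|$, and let $(e_a)$ be an orthonormal basis of $W'$. Take for the $v_i$ the equally weighted vertices of a centered regular simplex in $W'$, scaled so that $\Omega=P_{W'}$.

By grouping entries according to their indices in $W'$, any element of $\mathcal L_{W'}$ of norm $O(\delta)$ can be written as $3\sum_a\operatorname{sym}(e_a\otimes\tilde B_a)$ with $\|\tilde B_a\|=O(\delta)$. Apply this to $-T_{W'}-\delta\sum_iw_iv_i^{\otimes3}$, and put $B_i=\sum_a(v_i\cdot e_a)\tilde B_a$. Then (B.6) gives $S=T_{W'}$, and (B.8) is the required lower bound.

*Locked mixtures.* Take $S\in\mathcal C_k^L$ whose value $2\langle T,S\rangle-\|S\|^2$ is nonnegative and within $\delta^3$ of the supremum. Then $\|S\|=O(\delta)$. Write $-S=\delta Y+3\operatorname{sym}(\ell\otimes I)$. Here $Y$ is the third moment of a centered $k$-point distribution in a $(k-1)$-dimensional space $W'$ containing $\ell$. The entries with exactly one index in $W'$ show that $|\ell|\sqrt{d-k+1}\le\|S\|$. Hence $|\ell|\sqrt d=O(\delta)$ and $\|Y\|=O(1)$.

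Fix $\eta\in(0,1)$. Configurations of affinely independent points with positive weights are dense among the centered $k$-point configurations in $\mathbb R^{k-1}$. So a finite list of them, depending only on $k$ and $\eta$, approximates every such $Y$ within $\eta$. Replace $Y$ by the third moment of a configuration $(w_i,v_i)$ from this list, placed in $W'$. This changes the value of $S$ by $O(\eta\delta^2)$.

Put $b_i=v_i^T\Omega^{-1}\ell$, with the inverse taken on $W'$, and $B_i=b_iI$. Then (B.6) holds and $\|B_i\|=O_\eta(\delta)$. The locked matrices $\Sigma_i=(1+b_i/s)(I-s^2\Omega)$ satisfy (B.7). Apply (B.8), let $\delta\to0$, and then let $\eta\to0$. This completes the proof of (a).

**Step 5: Skewness and covariance.** Comparing (a) with (B.5) gives the assertions in (b) about $\|T_W\|$ and $\kappa$.

The family is closed under invertible affine maps. Stationarity of $q$ under these maps gives $E_q\nabla U=0$ and $E_q[\nabla U\,x^T]=I$. Equivalently,

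$$M_1=-E_q\nabla f,\qquad M_2=-E_q[\nabla f\,x^T].$$

Gaussian integration by parts gives $E_\theta[\nabla f\,x^T]=(E_\theta\nabla f)\mu^T+(E_\theta\nabla^2f)(I+A)$. We now regard 3-tensors as $d\times d^2$ matrices, so that $G(S)=SS^T$ and $T$ has operator norm at most $\delta$. By (B.1) and (B.4),

$$M_1=-\tfrac12T[M_2]+o(\delta^2),\qquad M_2=-\tfrac12TM_3^T-T[M_1]+o(\delta^2).$$

Since $M_2=O(\delta)$, the first relation gives $M_1=O(\delta^2)$. Since $M_3=-T_W+o(\delta)$, the second gives, with $R=T-T_W$,

$$\operatorname{Cov}(q)-I=\tfrac12G(T_W)+\tfrac12RT_W^T+o(\delta^2).$$

The matrix $RT_W^T$ is supported on the single off-diagonal block $W^\perp\times W$. The other two displayed matrices are symmetric. Taking antisymmetric parts therefore yields

$$\|RT_W^T\|=o(\delta^2),\tag{B.9}$$

which completes the proof. □

*Proof of Corollary 1.* The bounds follow from (3), because the maximum of $\operatorname{tr}(P_WG(T))$ over $\dim W\le k-1$ is $\Lambda$.

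The matrix $\mathcal A$ is the Hessian of $F$ at $0$. Its quadratic form is $T[\mu,A]+\frac14E_\gamma\nabla^4f[A,A]$, and that of $\mathcal B$ is $|\mu|^2+\|A\|^2/2$. Relative to $\mathcal B$, the form $T[\mu,A]$ has the nonzero eigenvalues $\pm\sqrt{g/2}$, where $g$ runs over the nonzero eigenvalues of $G(T)$. By (4) and Weyl's inequality, the remaining term moves each eigenvalue by $O(\delta^2)$. □

*Proof of Corollary 2.* Constants may now depend on $d$. Write $f-E_\gamma f=h+e$ with $h=\langle T,H_3\rangle/6$. The derivatives of $e$ of orders $0$ to $3$ have Gaussian mean zero, and $\nabla^4e=O(\delta^2)$. Hence $e$ is orthogonal to all cubic polynomials, and $|e|\le C\delta^2(1+|x|)^4$.

On the ball of radius $\delta^{-1/10}$,

$$\exp(-h-e)=1-h-e+h^2/2+O\big(\delta^3(1+|x|)^{12}\big).$$

Outside this ball, convexity gives $U(x)-U(0)\ge\delta^{-1/10}|x|/4$, so the tails are negligible. Integration gives $D_1=\|T\|^2/12+O(\delta^3)$, $\kappa(p)=-T+O(\delta^2)$ and

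$$\operatorname{Cov}(p)-I=\tfrac12E_\gamma[h^2H_2]+O(\delta^3)=\tfrac12G(T)+O(\delta^3).$$

We have $\|T\|^2=\|T_W\|^2+\|R\|^2$, and (B.9) gives $G(T)=G(T_W)+G(R)+o(\delta^2)$. The assertions now follow from Theorem 1. □

## Appendix C: Proofs for Section 4

Put $\varepsilon=n^{-1/2}$. Constants in error terms may depend on $d$ and on the sequence. Constants in counts such as $O(d^r)$ depend only on $r$ and $\eta$.

Let $f_j(x)=\nabla^{j+2}V_n(0)[x^{\otimes(j+2)}]/(j+2)!$. Define polynomials $P_j$ with $P_j(0)=0$ by the formal expansion

$$\log E\exp\Big(-\sum_{j\ge1}\varepsilon^jf_j(t+Z)\Big)=\text{const}(\varepsilon)+\sum_{j\ge1}\varepsilon^jP_j(t),\qquad Z\sim\gamma .$$

Their coefficients are bounded in $n$. Let $\Pi$ be the Taylor polynomial of order $r$ in $\varepsilon$ of $\exp(\sum_j\varepsilon^jP_j)$.

**Lemma 4.** *For a regular sequence the following hold.*

*(a) The degree of $P_j$ is at most $j+2$. Its part of degree $j+2$ is $-f_j$ plus a form depending only on $f_1,\dots,f_{j-1}$.*

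*(b) For $m\ge3$, the $m$-th cumulant tensor of $p_n$ is $\sum_{j\le r}\varepsilon^j\nabla^mP_j(0)+O(\varepsilon^{r+1})$.*

*(c) Let $q_n$ be mixtures of boundedly many Gaussians, all tending to $\gamma$. If $\hat q_n=\Pi+O(\varepsilon^\omega)$ with $0<\omega\le r+1$, then $\mathrm{KL}(q_n\|p_n)=O(n^{-\omega})$.*

*(d) Fix $k$, and let $q_n$ be minimizers in either family. Each moment of $q_n$, and hence each cumulant, differs from that of $p_n$ by $O(\mathrm{KL}(q_n\|p_n)^{1/2})$.*

*Proof.* (a) Up to a constant, $P_j$ is a linear combination of joint cumulants of $f_{j_1}(t+Z),\dots,f_{j_s}(t+Z)$ with $j_1+\dots+j_s=j$. A joint cumulant of products of centered Gaussian variables is a sum over those pairings of the factors that connect all the products (Leonov and Shiryaev 1959). Such a pairing has at least $s-1$ pairs. The degree in $t$ is therefore at most $j+2s-2(s-1)=j+2$. The polynomial $f_j$ occurs only for $s=1$, in the term $-Ef_j(t+Z)$.

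(b) For a polynomial $g$, the symbol of $g\gamma$ is $Eg(t+Z)$. Let $g_n$ be the polynomial for which this symbol is $\Pi$. For $|x|>\log n$, (R2) gives $nV_n(\varepsilon x)\ge c|x|\log n$. This region therefore contributes less than any power of $\varepsilon$ to the normalizing constant and to each moment. For $|x|\le\log n$, Taylor expansion gives

$$p_n/\gamma=g_n+O\big(\varepsilon^{r+1}(1+|x|)^C\big).\tag{C.1}$$

So the moments of $p_n$ and $g_n\gamma$ agree up to $O(\varepsilon^{r+1})$. Cumulants of order at least $3$ are the derivatives at $0$ of the logarithm of the symbol, which proves (b).

(c) Write the distance as $\int(q_n\log(q_n/p_n)-q_n+p_n)$. For large $n$ and $|x|\le\log n$ we have $p_n\ge\gamma/2$, so the integrand is at most $2(q_n-p_n)^2/\gamma$. By (C.1), this region contributes $O(\varepsilon^{2\omega})$. Outside it, $q_n\le Ce^{-|x|^2/4}$ and $-\log p_n\le Cn(1+|x|)^C$. The contribution from there is smaller than any power of $\varepsilon$.

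(d) By (R2), $p_n\le Ce^{-c|x|}$. By (c) with $q_n=\gamma$, $D_1=O(1/n)$. Relations (A.1) and (A.2) then give $E_{q_i}|x|\le C(1+\log(1/w_i))$ for every component. Since the components are Gaussian, all moments of $q_n$ are bounded. Now apply Lemma 2 to multiples of monomials. □

*Proof of Theorem 2(b).* Put $m=r+2$. The $m$-th cumulant of a $k$-component mixture is a polynomial function of $k\binom{d+2}2-1$ parameters. It takes values in a space of dimension

$$\binom{d+r+1}{r+2}\ge\frac{2d^r}{(r+2)!}\binom{d+2}2 .$$

Under the stated condition there are fewer parameters than coordinates. The coordinates are then algebraically dependent, so all attainable cumulants lie in a proper algebraic set $\mathcal Z$. Dilating the mixture shows that positive multiples of attainable cumulants are attainable.

Suppose that $n^rD_k\to0$ along a subsequence. By Lemma 4(a), (b) and (d), the $m$-th cumulants of the minimizers, divided by $\varepsilon^r$, converge to $S_0-\nabla^mV(0)$. Here $S_0$ depends only on the lower derivatives. Hence $\nabla^mV(0)$ lies in the null set $S_0-\mathcal Z$.

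Locked mixtures have fewer than $k(d+2)+\binom{d+1}2$ parameters, and the same argument applies. □

*Proof of Theorem 2(a).* Put $\omega=r+1-\eta$. Call a function *realizable* if it equals, up to $O(\varepsilon^\omega)$, the symbol of a mixture of $O(d^r)$ Gaussians that all tend to $\gamma$. By Lemma 4(c), it suffices to show that $\Pi$ is realizable.

**Step 1: Decomposition of $\Pi$.** By Lemma 4(a), the part of $P_j$ of degree at least $3$ can be written as $\sum_{1\le|\alpha|\le j}t^\alpha Q_{j,\alpha}(t)$, with quadratic forms $Q_{j,\alpha}$. The rest of $P_j$ is a linear form plus $d$ products of two linear forms. Thus $P_j$ is a sum of $O(d^j)$ products, each containing between $1$ and $2j$ linear factors.

For $j\le r$, index these quadratic forms by $g=(j,\alpha)$, and put $j_g=j$. For a multi-index $\beta=(\beta_g)$, write

$$Q^\beta=\prod_gQ_g^{\beta_g},\qquad\operatorname{wt}\beta=\sum_gj_g\beta_g .$$

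For each integer $w\le r$ there are $O(d^w)$ multi-indices of weight at most $w$.

For $\sigma>0$, a *$\sigma$-term* is an expression

$$u=\varepsilon^e\,\ell_1\cdots\ell_a\,Q^\beta,\qquad1\le a\le2r,\quad\operatorname{wt}\beta\le r,\quad e>\sigma\operatorname{wt}\beta,$$

where the $\ell_i$ are linear forms bounded in $n$. Expanding the exponential writes $\Pi-1$ as a sum of $O(d^r)$ such products, with integer exponents satisfying $\max(1,\operatorname{wt}\beta)\le e\le r$. They are all $\sigma_0$-terms, where $\sigma_0=\omega/(r+1)<1$.

**Step 2: One term.** Let $u$ be a $\sigma$-term, and put $h_g=\varepsilon^{\sigma j_g}$. We construct a mixture with symbol

$$u+\prod_{g:\beta_g>0}\psi(h_gQ_g)+O(\varepsilon^\omega),\tag{C.2}$$

where $\psi$ is even and $\psi(0)=1$. The number of components will be bounded in terms of $r,\omega,\sigma$ and $e$.

Choose $\nu>0$ with $a\nu<e-\sigma\operatorname{wt}\beta$, and put $s=\varepsilon^\nu$. Choose an integer $N\ge3r$ with $N\min(\nu,\sigma)\ge\omega$. Let $\xi_1,\dots,\xi_a$ and $\zeta_g$, for $\beta_g>0$, be independent variables distributed according to the $(N+1)$-point Gauss-Hermite rule. This law is symmetric and shares its first $2N+1$ moments with $\mathcal N(0,1)$. Let $\psi$ be its moment generating function. Since the Vandermonde matrix of the nodes is invertible, there are functions $L_b$ on the nodes with

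$$E[L_b(\zeta)\zeta^m]=b!\,1\{m=b\},\qquad0\le b,m\le N.$$

To each value of $(\xi,\zeta)$ assign the Gaussian with symbol

$$\exp\Big(\sum_i\big(s\xi_i\ell_i-\tfrac12s^2\ell_i^2\big)+\sum_gh_g\zeta_gQ_g\Big).$$

Its mean tends to $0$ and its covariance tends to $I$. As its weight, take the probability of $(\xi,\zeta)$ multiplied by

$$1+\varepsilon^{\,e-\sigma\operatorname{wt}\beta-a\nu}\prod_i\xi_i\prod_gL_{\beta_g}(\zeta_g).$$

These weights are positive for small $\varepsilon$. They sum to one because $a\ge1$ and $E\xi_1=0$.

Modulo terms of degree greater than $N$ in $s$ or $h$,

$$Ee^{s\xi\ell-s^2\ell^2/2}\equiv1,\qquad E\,\xi e^{s\xi\ell-s^2\ell^2/2}\equiv s\ell,\qquad E\,L_b(\zeta)e^{h\zeta Q}\equiv(hQ)^b .$$

Multiplying these identities gives the main terms of (C.2). The omitted terms are $O(\varepsilon^\omega)$ by Lemma 1(a). The mixture has at most $(N+1)^{3r}$ components.

**Step 3: Cancelling the unwanted terms.** Put $\sigma_m=\sigma_0(1+1/r)^m$, and let $M$ be the least index with $2\sigma_M\ge\omega$. We prove the following claim by downward induction on $m\le M$:

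*If $\Phi$ is a sum of $O(d^r)$ $\sigma_m$-terms, with exponents in a finite set depending only on $r$ and $\eta$, then $1+\Phi$ is realizable.*

Write $\Phi=u_1+\dots+u_J$. Apply Step 2 to each $2Ju_i$ and average the $J$ mixtures. The result has $O(d^r)$ components. Since $\psi$ is even, its symbol is $1+2\Phi+\Psi+O(\varepsilon^\omega)$, where

$$\Psi=\sum_{0<2\operatorname{wt}\beta\le r}b_\beta\,\varepsilon^{2\sigma_m\operatorname{wt}\beta}\,Q^{2\beta}$$

and the $b_\beta$ are bounded. Monomials with $2\operatorname{wt}\beta\ge r+1$ have been absorbed into the error, since $\sigma_m(r+1)\ge\omega$.

If $m=M$ or $r=1$, then $\Psi=O(\varepsilon^\omega)$. Averaging this mixture with $\gamma$ then proves the claim.

Otherwise, consider a monomial $Q^{2\beta}$ of $\Psi$, of weight $w=2\operatorname{wt}\beta\le r$. Write one of its quadratic factors as a sum of $d$ products of two linear forms. Each resulting term has exponent $\sigma_mw$, and its remaining quadratic factors have total weight at most $w-1$. Since $w\le r$,

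$$\sigma_mw>\sigma_m(1+1/r)(w-1)=\sigma_{m+1}(w-1).$$

So these are $\sigma_{m+1}$-terms. Their number is $O(d^{\lfloor r/2\rfloor+1})$, which is $O(d^r)$ for $r\ge2$. By the induction hypothesis, $1-\Psi$ is realizable. Averaging its mixture with the mixture for $1+2\Phi+\Psi$ realizes $1+\Phi$.

The number $M$ of stages depends only on $r$ and $\eta$. The case $m=0$ shows that $\Pi$ is realizable. □

*Proof of the Proposition.* Take $r=3$. Then $P_1=P_3=0$ and

$$\Pi=1-b\varepsilon^2\big(|t|^4+2(d+2)|t|^2\big).$$

Suppose $b<0$. The equally weighted mixture of the two centered Gaussians with covariances $\big(1-4b(d+2)\varepsilon^2\pm\sqrt{-8b}\,\varepsilon\big)I$ has symbol $\Pi+O(\varepsilon^4)$. Lemma 4(c) gives the first claim.

Suppose $b>0$ and $k\le d$. There is a unit vector $u$ orthogonal to all differences of the component means of a minimizer. Under this minimizer, $u\cdot x$ is a scale mixture of normals with a common mean, so its fourth cumulant is nonnegative. Under $p_n$ the same cumulant is $-24b/n+O(n^{-2})$. By Lemma 4(d), $\sqrt{D_k}\ge c/n$ for large $n$. □
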